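\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cL}{\mathcal L}
\newcommand{\sF}{\mathsf F}

\title{Estimating High-Dimensional Demand for Differentiated Products from Random-Coefficients Logit to Pure Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the $l_1$-regularized GMM estimator of demand when taste heterogeneity may be arbitrarily large relative to the logit shock. The scale of that shock may be unknown, and it may be zero as in the pure characteristics model. Under the identifiability condition of Sawada and Kawaguchi (2020), we obtain the error bound of a linear instrumental variable model, without their factor $J^2G\sup\|\theta\|_1$. The number of products $J$, the number of taste shocks $G$ and the market shares enter our growth conditions only through logarithms. We show that the rate is minimax optimal in an explicit design, and we prove the asymptotic linearity of a de-biased estimator.
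\end{abstract}

\section{Introduction}

Text and images provide long lists of product attributes, and consumers may disagree about many of them. Each attribute with a random coefficient adds to the dispersion of utilities, so the logit shock explains a smaller part of the choices. A rich specification of the model of Berry, Levinsohn and Pakes (1995, henceforth BLP) can therefore be close to the pure characteristics model of Berry and Pakes (2007), which has no logit shock. In this paper, we develop high-dimensional error bounds that hold across this whole range of models.

The closest work is Sawada and Kawaguchi (2020, henceforth SK). They apply the regularized GMM (RGMM) of Belloni et al.\ (2018) to a BLP model with $n$ markets, $J$ products, $K$ instruments per product, $L$ attributes and $G$ known attribute groups. For an $s$-sparse parameter with identification strength $\mu_n$, their Theorem 2 gives an $l_q$ error bound of order
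\begin{equation}\label{eq.SK}
 J^2G\,\sup_\theta\|\theta\|_1\;\frac{s^{1/q}}{\mu_n}\sqrt{\frac{\log(JGKL)}{n}}.
\end{equation}
They leave open fully flexible random coefficients and exponentially many products. Gillen et al.\ (2019) and Jin (2026) allow high-dimensional controls but keep the random coefficients low-dimensional, and Jin's theory takes $J$ as fixed. All three papers retain the logit shock. Berry, Linton and Pakes (2004) study both the logit and the pure characteristics models with many products and a fixed number of parameters.

Our main result, Theorem \ref{thm.rate}, replaces (\ref{eq.SK}) with $8s^{1/q}\lambda/\mu_n$, where $\lambda$ is the noise level of the sample moments at the true parameter. It covers the two open cases. More importantly, its constants do not depend on the dispersion of tastes or on the scale of the logit shock. That scale can be estimated with the other parameters and can equal zero.

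The proof rests on a Lipschitz bound for the share inversion. The constant for product $j$ is of order $\log(1/(S_jS_0))$, where $S_j$ and $S_0$ are the shares of that product and of the outside good. Brandt, S{\o}rensen and Fosgerau (2026) study local Lipschitz continuity of the inversion in the shares, whereas we need a global bound in the parameters.

We borrow two ideas for this bound. First, mean utilities are optimal transport potentials, whose mean-square Lipschitz stability was recently established (Letrouit and Manole, 2026; Ruan, 2026; see also OpenAI, 2026). Our Lemma \ref{lem.two} is a logit counterpart of the second-variation estimate in that literature. A mean-square bound would cost a factor $S_j^{-1/2}$ for a single product. To reach a logarithm, we iterate an obstacle decomposition of the kind that Ouyang, Spector and Stockdale (2026) use for Riesz transforms.

Section 2 sets up the model and the estimator. Section 3 proves the error bound and its optimality. Section 4 treats de-biasing, and Section 5 concludes. The bounds on the inversion are proved in the Appendix.

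\section{Demand estimation by regularized GMM}
\subsection{Model}

Write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The letters $C$ and $c$ denote positive universal constants.

We observe $n\ge3$ i.i.d.\ markets. Product $j\in[J]$ in market $i$ has observed attributes $x_{ij}\in\mathbb R^L$ and an unobserved attribute $\xi_{ij}$. The utilities are
\[
 u_{ij}=x_{ij}'(\beta+\Gamma v)+\xi_{ij}+\tau\epsilon_{ij},\qquad u_{i0}=\tau\epsilon_{i0}.
\]
Here $v\sim N(0,I_G)$, the $\epsilon_{ij}$ are independent Type-I extreme value shocks, $\Gamma$ is an $L\times G$ matrix, and $\tau\ge0$. The population shares $S_{i0},\dots,S_{iJ}$ are observed and positive.

Some entries of $(\beta,\Gamma,\tau)$ are fixed in advance. The others form the parameter $\theta\in\mathbb R^p$, whose true value $\theta_0$ lies in a closed set $\Theta$. The model of SK has $\tau=1$ and one free entry in each row of $\Gamma$. A triangular $\Gamma$ with $G=L$ allows any covariance of the random coefficients. The case $\tau=0$ is the pure characteristics model. If we fix the price coefficient and leave $\tau$ free, the parameter space contains both models.

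\subsection{Moment condition}

Consider one market, and put $a_j=\Gamma'x_j$ and $a_0=0$. Let $\delta(S;a,\tau)$ minimize
\begin{equation}\label{eq.Psi}
 \Psi_\tau(\delta)=E_v\Big[\tau\log\sum_{j=0}^Je^{(\delta_j+a_j'v)/\tau}\Big]-\sum_{j=0}^JS_j\delta_j
\end{equation}
subject to $\delta_0=0$. For $\tau=0$, the bracket means $\max_j(\delta_j+a_j'v)$. This is the convex form of the inversion of Berry (1994); see Galichon and Salani\'e (2022). Lemma \ref{lem.inv} shows that it is well defined for all $\tau\ge0$ and recovers the mean utilities.

Let $\tilde X=(X,S,W)$ collect the attributes, shares and instruments of a market. For $m\in[M]$, define
\[
 f_m(\tilde X;\theta)=\sum_{j\in[J]}h_{jm}(W)\big\{\delta_j(S;a,|\tau|)-X_j'\beta\big\}.
\]
The absolute value only serves to define the score on all of $\mathbb R^p$. We assume $E[f_m(\tilde X;\theta_0)]=0$ for every $m$. In SK, $M=JK$ and each moment involves one product. Moments that pool products are also allowed here.

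\subsection{Regularized GMM problem}

Let $\mathbb E_n$ be the sample mean and $\mathbb G_n=\sqrt n(\mathbb E_n-E)$. Put $f(\theta)=E[f(\tilde X;\theta)]$ and $\hat f(\theta)=\mathbb E_n[f(\tilde X;\theta)]$. Given $\lambda>0$, the RGMM estimator $\hat\theta$ is any solution of
\[
 \min_{\theta\in\Theta}\|\theta\|_1\quad\text{subject to}\quad\|\hat f(\theta)\|_\infty\le\lambda.
\]

\section{Bounds on the estimation error}

As in Belloni et al.\ (2018), we combine an identifiability condition with a uniform bound on the sample moments.

\subsection{Identifiability condition}

Let $\mathcal R(\theta_0)=\{\theta\in\Theta:\|\theta\|_1\le\|\theta_0\|_1\}$.

\begin{assumption}\label{ass.id}
The vector $\theta_0$ has at most $s\ge1$ non-zero entries. There are $\mu_n>0$ and $\epsilon^*\in(0,\infty]$ such that every $\theta\in\mathcal R(\theta_0)$ with $\|f(\theta)\|_\infty\le\epsilon^*$ satisfies
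\[
 \|\theta-\theta_0\|_q\le2s^{1/q}\mu_n^{-1}\|f(\theta)\|_\infty,\qquad q\in\{1,2\}.
\]
\end{assumption}

This is the consequence that SK draw from their Assumption 1 in their Lemma 1. It requires normalizations that exclude equivalent signs, rotations and scales. It is a substantive condition, and $\mu_n$ can be small. For instance, instruments may weaken as $J$ grows (Armstrong, 2016). Section \ref{sec.ex} gives a design in which $\mu_n$ is a universal constant.

\subsection{Tail probability bound}

For $\Delta\in\mathbb R^p$, let $\Delta\beta$, $\Delta\Gamma$ and $\Delta\tau$ be the corresponding changes, with zeros in the fixed entries. Define matrices $A_j$ and numbers $\Lambda_j$ by
\[
 A_j\Delta=\big(X_j'\Delta\beta,\ X_j'\Delta\Gamma,\ \log(J+1)\Delta\tau\big)',\qquad
 \Lambda_j=\log\frac1{S_jS_0}\ge\log4.
\]
Let $\bar X=\max\{1,\max_j\|A_j\|_\infty\}$ and $\omega_m=\bar X\sum_j|h_{jm}(W)|\Lambda_j$. Each column of $A_j$ has at most one non-zero entry, so the columns of $\tilde A_j=A_j/\bar X$ have length at most one. Lemma \ref{lem.Lip} in the Appendix gives a universal $C_1$ such that, for all $\theta,\tilde\theta\in\mathbb R^p$,
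\begin{equation}\label{eq.Lip}
 |f_m(\tilde X;\theta)-f_m(\tilde X;\tilde\theta)|
 \le C_1\omega_m\max_j|\tilde A_j(\theta-\tilde\theta)|
 \le C_1\omega_m\|\theta-\tilde\theta\|_1.
\end{equation}

\begin{assumption}\label{ass.env}
For some $B_n$ and $\eta\in(0,1)$, we have $\max_mE[\omega_m^2]\le B_n^2$, and $\max_m\mathbb E_n[\omega_m^2]\le B_n^2$ with probability at least $1-\eta/8$.
\end{assumption}

\begin{remark}
Assumption \ref{ass.env} restricts the shares only through the logarithms of the observed aggregate shares. Lemma 4 of SK instead requires every individual choice probability to lie between $c_1/J$ and $c_2/J$ for almost all $v$. Read literally, this bounds the log odds $\delta_j+a_j'v$ and hence forces $a_j=0$. In one respect we assume more than their Theorem 1: the maximum over attributes is inside our expectation, as it is in their Lemma 3.
\end{remark}

\begin{theorem}\label{thm.tail}
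Suppose that Assumption \ref{ass.env} holds, and fix $N$ positive radii. With probability at least $1-\eta$, each of these radii $r$ satisfies
\[
 \sup_{\|\theta-\theta_0\|_1\le r}\|\hat f(\theta)-\hat f(\theta_0)-f(\theta)\|_\infty\le r\rho_n,
\]
where
\[
 \rho_n=\frac{CB_n}{\sqrt n}\Big\{\kappa_n\sqrt{\log(2p)}+\sqrt{\log(8MN/\eta)}\Big\},\qquad
 \kappa_n=\min\Big\{\sqrt J,\ \log n\sqrt{\log(nJ)}\Big\}.
\]
\end{theorem}

\begin{proof}
For each of the $MN$ pairs $(m,r)$ and for $\|\Delta\|_1\le1$, let
\[
 \psi_i(\Delta)=\frac{f_m(\tilde X_i;\theta_0+r\Delta)-f_m(\tilde X_i;\theta_0)}{C_1r},\qquad
 Y_{mr}=\sup_{\Delta}\Big|\frac1{\sqrt n}\sum_i\sigma_i\psi_i(\Delta)\Big|,
\]
where the $\sigma_i$ are independent Rademacher variables. By (\ref{eq.Lip}), $|\psi_i|\le\omega_{im}$. For $t\ge4B_n$, symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.7) gives
\[
 P\Big(\max_{m,r}\sup_\Delta|\mathbb G_n\psi(\Delta)|>t\Big)\le4P\Big(\max_{m,r}Y_{mr}>t/4\Big).
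\]
Condition on a sample with $\max_m\mathbb E_n[\omega_m^2]\le B_n^2$. The bounded differences inequality yields $P_\sigma(Y_{mr}>E_\sigma Y_{mr}+y)\le e^{-y^2/(2B_n^2)}$. By a union bound, it remains to prove
\begin{equation}\label{eq.mean}
 E_\sigma Y_{mr}\le CB_n\kappa_n\sqrt{\log(2p)}.
\end{equation}

For the first entry of $\kappa_n$, we use the inequality of Maurer (2016). If $\psi_i(\Delta)-\psi_i(\tilde\Delta)\le|\phi_i(\Delta)-\phi_i(\tilde\Delta)|$ for vector-valued $\phi_i$, then
\[
 E\sup_\Delta\sum_i\sigma_i\psi_i(\Delta)\le\sqrt2\,E\sup_\Delta\sum_{i,k}\sigma_{ik}\phi_{ik}(\Delta).
\]
Take $\phi_i(\Delta)=\omega_{im}(\tilde A_{ij}\Delta)_{j\in[J]}$. The supremum on the right is a maximum of $2p$ Rademacher sums, each with variance at most $nJB_n^2$. Since $\psi_i(0)=0$, the absolute value costs at most a factor two. Hence $E_\sigma Y_{mr}\le4B_n\sqrt{J\log(2p)}$.

For the second entry, we cover in a maximum norm, as do Foster and Rakhlin (2019). Let $\|\Delta\|_*=\max_{i,j}|\tilde A_{ij}\Delta|$. We construct the covers by Maurey's sampling argument (Pisier, 1981).

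Any $\Delta$ in the unit $l_1$ ball is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_p\}$. Let $Z$ be the average of $4^k$ independent copies. Each $|\tilde A_{ij}(Z-\Delta)|$ has mean at most $2^{-k}$. By bounded differences, it is sub-Gaussian about its mean with variance proxy $4^{-k}$. Therefore
\[
 E\|Z-\Delta\|_*\le t_02^{-k},\qquad t_0=1+\sqrt{2\log(nJ)}.
\]
It follows that a fixed set of at most $(2p+1)^{4^k}$ points contains some $\Delta_k$ with $\|\Delta_k-\Delta\|_*\le t_02^{-k}$.

Put $\Delta_{-1}=0$ and $k_*=\lceil\log_4n\rceil$. At level $k\le k_*$, there are at most $(2p+1)^{2\cdot4^k}$ increments $n^{-1/2}\sum_i\sigma_i\{\psi_i(\Delta_k)-\psi_i(\Delta_{k-1})\}$. Each has standard deviation at most $3B_nt_02^{-k}$, so their expected absolute maximum is at most $CB_nt_0\sqrt{\log(2p)}$. The remainder after level $k_*$ is at most $\sqrt nB_nt_02^{-k_*}\le B_nt_0$. Summing over the levels proves (\ref{eq.mean}).
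\end{proof}

The bound is proportional to the radius, so we can apply it repeatedly on shrinking balls. This gives the main result.

\begin{theorem}\label{thm.rate}
Suppose that Assumptions \ref{ass.id} and \ref{ass.env} hold, and that $\|\hat f(\theta_0)\|_\infty\le\lambda$ with probability at least $1-\alpha$. Define $\rho_n$ with $N=2+\lfloor\log_2(1+\mu_n\|\theta_0\|_1/\lambda)\rfloor$, and suppose that $2\lambda+2\|\theta_0\|_1\rho_n\le\epsilon^*$. Then, with probability at least $1-\alpha-\eta$, for $q\in\{1,2\}$,
\begin{equation}\label{eq.global}
 \|\hat\theta-\theta_0\|_q\le4s^{1/q}\mu_n^{-1}\big(\lambda+\|\theta_0\|_1\rho_n\big).
\end{equation}
If also $s\rho_n\le\mu_n/8$, then on the same event
\begin{equation}\label{eq.local}
 \|\hat\theta-\theta_0\|_q\le8s^{1/q}\mu_n^{-1}\lambda.
\end{equation}
\end{theorem}

\begin{proof}
When $\theta_0$ is feasible, a solution exists and belongs to $\mathcal R(\theta_0)$. This settles the case $\theta_0=0$. Otherwise, apply Theorem \ref{thm.tail} with $r_k=2^{1-k}\|\theta_0\|_1$ for $0\le k<N$, and work on the intersection of the two events. If $\|\hat\theta-\theta_0\|_1\le r_k$, then $\|f(\hat\theta)\|_\infty\le2\lambda+r_k\rho_n\le\epsilon^*$. Assumption \ref{ass.id} then gives
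\begin{equation}\label{eq.step}
 \|\hat\theta-\theta_0\|_q\le2s^{1/q}\mu_n^{-1}(2\lambda+r_k\rho_n).
\end{equation}
The premise holds for $k=0$, which proves (\ref{eq.global}).

Now let $s\rho_n\le\mu_n/8$. As long as $r_k>16s\lambda/\mu_n$, inequality (\ref{eq.step}) gives
\[
 \|\hat\theta-\theta_0\|_1\le4s\lambda/\mu_n+r_k/4\le r_{k+1}.
\]
Since $r_{N-1}\le2\lambda/\mu_n$, the induction reaches an index with $r_k\le16s\lambda/\mu_n$. At that index $r_k\rho_n\le2\lambda$, and (\ref{eq.step}) implies (\ref{eq.local}).
\end{proof}

\begin{remark}
Take the model of SK with bounded attributes and instruments, and with aggregate shares of at least $(2J)^{-C}$. Then $B_n$ is of order $\log(2J)$. Bound (\ref{eq.global}) replaces $J^2G$ in (\ref{eq.SK}) with $\kappa_n\log(2J)$; this bound uses one radius, so it also holds with $N=1$. Bound (\ref{eq.local}) removes both that factor and $\|\theta_0\|_1$.

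If the scores at $\theta_0$ are sub-Gaussian with variance proxy $\varsigma^2$, we may take $\lambda=\varsigma\sqrt{2\log(2M/\alpha)/n}$. For $\mu_n$ bounded away from zero, the condition $s\rho_n\le\mu_n/8$ allows $s$, $\log J$, $\log G$ and $\log L$ to grow as powers of $n$. The size of $\theta_0$ enters this condition only through an iterated logarithm.
\end{remark}

\subsection{Optimality of the rate}\label{sec.ex}

The following design shows that the assumptions can hold uniformly in the taste dispersion and in an unknown $\tau$. Let $G=1$, and let each market have $J\ge2$ identical products, with ties split evenly. A fair coin $d\in\{0,1\}$ determines the type of the market:
\[
 u_j=\begin{cases}
 z'\beta+v-\text{price}+\xi+\tau\epsilon_j,&d=0,\\
 (1+y'\gamma)v-\text{price}+\xi+\tau\epsilon_j,&d=1.
 \end{cases}
\]
The attributes $z$ and $y$ are uniform on $\{-1,1\}^L$ and $\{1/2,1\}^L$. Independently of them, $\xi$ is standard normal if $d=0$ and uniform on $[-1,1]$ if $d=1$. The price equals $\tau_0\log J+d(2+\|\gamma_0\|_1)$. We estimate $(\beta,\gamma,\tau)$ over $\Theta=\mathbb R^L\times\mathbb R_+^L\times[0,1]$. The instruments are $1-d$, $(1-d)z$ and $dy$, applied to product 1.

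\begin{proposition}
Let $\theta_0$ be $s$-sparse with $\|\beta_0\|_2\le1$. Then Assumption \ref{ass.id} holds with $\mu_n=c$ and $\epsilon^*=\infty$, and Assumption \ref{ass.env} holds with $B_n=C\log^2J$ and $\eta=1/n$. The choice $\lambda=\sqrt{2\log((4L+2)/\alpha)/n}$ is valid in Theorem \ref{thm.rate}.

Conversely, suppose that $4s\le L$ and $s\log(L/s)\le n$. For every estimator and $q\in\{1,2\}$, there is such a $\theta_0$ at which the $l_q$ error exceeds $cs^{1/q}\sqrt{\log(L/s)/n}$ with probability at least $c$.
\end{proposition}

\begin{proof}
Let $\bar S=1-S_0$ and $\sigma=1+dy'\gamma$. Let $Q(\cdot;\sigma,\tau)$ be the quantile function of $\sigma v+\tau\ell$, where $\ell$ is an independent logistic variable. Then $\delta_1=Q(\bar S;\sigma,\tau)-\tau\log J$. Put $\Lambda^*=-\log\{\bar S(1-\bar S)\}$.

If $d=0$, then $\Lambda^*\le C\{1+(z'\beta_0+\xi)^2\}$. If $d=1$, then at the true parameter $-Q/\sigma=(2+\|\gamma_0\|_1-\xi)/(1+y'\gamma_0)\in[1,3]$, so $\bar S$ lies in a fixed compact subset of $(0,1/2)$. Thus $E[(\Lambda^*)^4]\le C$. Since $\Lambda_1=\Lambda^*+\log J$ and $\bar X=\log(J+1)$, Chebyshev's inequality gives Assumption \ref{ass.env}. The scores at $\theta_0$ have variance proxy one, which justifies $\lambda$.

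Let $\Delta=\theta-\theta_0$. Given $d=0$, the variables $\bar S$ and $1-\bar S$ have the same law. The first moment therefore equals $-\frac12\Delta\tau\log J$, so $|\Delta\tau|\log J\le2\|f(\theta)\|_\infty$. By Lemma \ref{lem.Lip} with one product, $Q$ is $C\Lambda^*$-Lipschitz in $\tau$. Hence
\[
 \|f(\beta,\gamma,\tau_0)\|_\infty\le C\|f(\theta)\|_\infty.
\]

The second block of $f(\beta,\gamma,\tau_0)$ is $-\Delta\beta/2$. For the third block, let $\varphi_t$ be the density of $v+t\ell$, with $t=\tau_0/\sigma\in[0,1]$. Implicit differentiation gives
\[
 \partial_\sigma Q=E[v\mid\sigma v+\tau_0\ell=Q]=-\varphi_t'(Q/\sigma)/\varphi_t(Q/\sigma).
\]
The logistic law is a mixture of centered uniform laws, so $\varphi_t'>0$ on $(-\infty,0)$. By compactness, $\partial_\sigma Q\le-c$ for all $\sigma\ge1$ when $d=1$. The inner product of the third block with $-\Delta\gamma$ is therefore at least $cE[(y'\Delta\gamma)^2]\ge c\|\Delta\gamma\|_2^2/16$.

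Together, these bounds give $\|\Delta\|_2^2\le C\|\Delta\|_1\|f(\theta)\|_\infty$. On $\mathcal R(\theta_0)$ we have $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$, and Assumption \ref{ass.id} follows.

The converse is the usual argument for sparse regression (Raskutti, Wainwright and Yu, 2011). Set $\gamma_0=0$ and $\tau_0=0$. The Kullback--Leibler divergence between the samples under $\beta$ and $\tilde\beta$ is $n\|\beta-\tilde\beta\|_2^2/4$. There are at least $e^{cs\log(L/s)}$ binary $s$-sparse vectors at mutual Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Multiply them by a small constant times $\sqrt{\log(L/s)/n}$ and apply Fano's inequality in Birg\'e's form.
\end{proof}

Thus, in this design, (\ref{eq.local}) is optimal up to a constant for fixed $\alpha$ whenever $\log(L/s)$ is of order $\log L$.

\section{De-biased RGMM}

We now let $n\to\infty$ and consider a set $\mathcal T\subset[p]$ of coordinates. The score need not be differentiable when $\tau=0$, so we require smoothness only of its expectation. Let $\Omega=E[f(\tilde X;\theta_0)f(\tilde X;\theta_0)']$.

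\begin{assumption}\label{ass.db}
The following hold for a known sequence $b_n\ge\log(nMp)$.
\begin{enumerate}
\item $E[\Xi^4]\le b_n^4$, where $\Xi=\max_m\max\{\omega_m,|f_m(\tilde X;\theta_0)|\}$.
\item On $\{\theta:\|\theta-\theta_0\|_1\le1/b_n,\ \tau\ge0\}$, the function $f$ has a Jacobian $D(\theta)$ whose rows are $b_n$-Lipschitz in the Euclidean norm. Write $D=D(\theta_0)$.
\item For each $l\in\mathcal T$, there are vectors $w_l$ and $\zeta_l$ with $l_1$ norms at most $b_n$ such that $D'w_l=e_l$ and $\Omega w_l=D\zeta_l$.
\end{enumerate}
\end{assumption}

When the inverses exist, $w_l'$ is the $l$-th row of $(D'\Omega^{-1}D)^{-1}D'\Omega^{-1}$. Condition 3 then corresponds to the $l_1$ bounds in Lemma 2 of SK.

\begin{remark}
When $\tau$ is fixed at one, condition 2 follows from moment bounds, however large $\Gamma$ is. Suppose that $E\exp\{(X_j'y)^2/C\}\le2$ for all $j$ and all unit vectors $y$. By convexity, $E\exp\{|A_j\Delta|^2/C\}\le2$ for unit $\Delta$, so $E\max_j|A_j\Delta|^4\le C\log^2(2J)$. By (\ref{eq.second}) and the Cauchy--Schwarz inequality, condition 2 holds if
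\[
 b_n\ge C\log(2J)\max_m\Big(E\Big[\max_j\Lambda_j^6\,\Big(\sum_j|h_{jm}|\Big)^2\Big]\Big)^{1/2}.
\]
When $\tau$ is zero or estimated, condition 2 remains an assumption.
\end{remark}

We use the variance minimization of Javanmard and Montanari (2014) and the cross-fitting of Chernozhukov et al.\ (2018). Take $n$ divisible by three, and split the markets into equal folds with sample moments $\hat f^{(1)},\hat f^{(2)},\hat f^{(3)}$. Let
\[
 \mathcal K=\{y+z:\|y\|_\infty\le b_n^3n^{-1/2},\ \|z\|_2\le b_nn^{-1/4}\}.
\]
\begin{enumerate}
\item Compute the RGMM estimator $\hat\theta$ on fold 1.
\item Let $\hat D$ have columns $\sqrt n\{\hat f^{(2)}(\hat\theta+e_k/\sqrt n)-\hat f^{(2)}(\hat\theta)\}$ for $k\in[p]$. Let $\hat\Omega$ be the mean of $f(\tilde X;\hat\theta)f(\tilde X;\hat\theta)'$ on fold 2.
\item Let $\hat w_l$ minimize $w'\hat\Omega w$ subject to $\|w\|_1\le b_n$ and $\hat D'w-e_l\in\mathcal K$. Set $\hat w_l=0$ if this is infeasible.
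\item Compute $\hat\theta_l-\hat w_l'\hat f^{(3)}(\hat\theta)$. Let $\check\theta_l$ be its average over the three cyclic orderings of the folds.
\end{enumerate}

\begin{theorem}\label{thm.db}
Suppose that Assumption \ref{ass.db} holds. Suppose also that the conditions for (\ref{eq.local}) hold on a fold, with $\alpha+\eta\to0$ and $8\lambda/\mu_n\le b_n/\sqrt n$. If $u_n=b_n^6s/\sqrt n\to0$, then
\[
 \max_{l\in\mathcal T}\big|\sqrt n(\check\theta_l-\theta_{0l})+\sqrt n\,w_l'\hat f(\theta_0)\big|=O_P(u_n^{1/4}).
\]
\end{theorem}

\begin{proof}
Write $b=b_n$ and $\Delta=\hat\theta-\theta_0$. By Theorem \ref{thm.rate}, we may assume $\|\Delta\|_q\le bs^{1/q}/\sqrt n$. For large $n$, all points used in step 2 then lie in the set of condition 2. For any $k$ functions, symmetrization and Hoeffding's inequality give
\begin{equation}\label{eq.max}
 E\max_{\iota\le k}|\mathbb G_n\psi_\iota|\le C\sqrt{\log(2k)}\,\big(E\max_{\iota\le k}\mathbb E_n\psi_\iota^2\big)^{1/2}.
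\end{equation}
We apply this on each fold, conditionally on the earlier folds.

By (\ref{eq.Lip}), the difference quotients in $\hat D$ are bounded by $C_1\Xi$. Their means are within $b/\sqrt n$ of the entries of $D(\hat\theta)$. Hence $\|\hat D-D(\hat\theta)\|_\infty=O_P(b^{3/2}/\sqrt n)$. Moreover, for $\|w\|_1\le b$ and large $n$,
\[
 \|(D(\hat\theta)-D)'w\|_2\le b^3\sqrt{s/n}\le bn^{-1/4}.
\]
Since $b\to\infty$, with probability tending to one we have $(\hat D-D)'w\in\mathcal K$ for all such $w$. On this event every $w_l$ is feasible, and $D'\hat w_l-e_l\in2\mathcal K$.

Inequalities (\ref{eq.Lip}) and (\ref{eq.max}) also give
\[
 \|\hat\Omega-\Omega\|_\infty=O_P(b^{5/2}/\sqrt n+b^2\|\Delta\|_1)=O_P(b^3s/\sqrt n).
\]
By the optimality of $\hat w_l$ and condition 3, uniformly in $l$,
\begin{equation}\label{eq.w}
 (\hat w_l-w_l)'\Omega(\hat w_l-w_l)\le2b^2\|\hat\Omega-\Omega\|_\infty+2|\zeta_l'(D'\hat w_l-e_l)|=O_P(\sqrt{u_n}/b).
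\end{equation}

Now decompose
\begin{align*}
 &\hat\theta_l-\hat w_l'\hat f^{(3)}(\hat\theta)-\theta_{0l}+w_l'\hat f^{(3)}(\theta_0)\\
 &\quad=(e_l-D'\hat w_l)'\Delta-\hat w_l'\{f(\hat\theta)-D\Delta\}\\
 &\qquad-\hat w_l'\{\hat f^{(3)}(\hat\theta)-\hat f^{(3)}(\theta_0)-f(\hat\theta)\}-(\hat w_l-w_l)'\hat f^{(3)}(\theta_0).
\end{align*}
We bound $\sqrt n$ times each term, uniformly in $l$. The first is at most $2u_n+2\sqrt{u_n}$ by the definition of $\mathcal K$. The second is at most $\sqrt n\,b^2\|\Delta\|_2^2\le u_n$ by condition 2. The third is $O_P(b^{5/2}\|\Delta\|_1)=O_P(u_n)$ by (\ref{eq.Lip}) and (\ref{eq.max}).

For the fourth, consider the functions $(\hat w_l-w_l)'f(\tilde X;\theta_0)$. By (\ref{eq.max}), their sample second moments on fold 3 differ from the left side of (\ref{eq.w}) by at most a common variable with mean $O(b^{9/2}/\sqrt n)$. Another use of (\ref{eq.max}) bounds the fourth term by $O_P(u_n^{1/4})$. Averaging over the three orderings completes the proof.
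\end{proof}

When $b_n$ is a power of $\log(nJMp)$, the theorem requires $s=o(\sqrt n)$ up to logarithms. The remainder in Theorem 3 of SK carries a factor $J^{7/2}G$.

\section{Conclusion}

We have shown that, given identifiability, RGMM estimates a sparse demand system with the error bound of a linear model. The result allows unrestricted normal random coefficients and exponentially many products. It also holds uniformly as the logit shock vanishes, whether or not its scale is known.

Several questions remain. We verify identifiability only in one design, and de-biasing at $\tau=0$ assumes smooth population moments. We also treat the shares as observed without error, and we do not study the computation of the non-convex RGMM problem.

\begin{thebibliography}{99}\small
\bibitem{A} Armstrong, T. (2016). Large market asymptotics for differentiated product demand estimators with economic models of supply. \emph{Econometrica} 84.
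\bibitem{BCCHK} Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.
\bibitem{B} Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND J. Econ.} 25.
\bibitem{BLP} Berry, S., J. Levinsohn and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63.
\bibitem{BLiP} Berry, S., O. Linton and A. Pakes (2004). Limit theorems for estimating the parameters of differentiated product demand systems. \emph{Rev. Econ. Stud.} 71.
\bibitem{BP} Berry, S. and A. Pakes (2007). The pure characteristics demand model. \emph{Int. Econ. Rev.} 48.
\bibitem{BSF} Brandt, F., J. R.-V. S{\o}rensen and M. Fosgerau (2026). Locally Lipschitz demand and inverse demand in additive random utility models. arXiv:2612.24629.
\bibitem{BL} Brascamp, H. and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
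\bibitem{DML} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\bibitem{FR} Foster, D. and A. Rakhlin (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
\bibitem{GS} Galichon, A. and B. Salani\'e (2022). Cupid's invisible hand. \emph{Rev. Econ. Stud.} 89.
\bibitem{GMMS} Gillen, B., S. Montero, H. R. Moon and M. Shum (2019). BLP-2LASSO for aggregate discrete choice models with rich covariates. \emph{Econom. J.} 22.
\bibitem{JM} Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\bibitem{J} Jin, H. (2026). Estimation of BLP models with high-dimensional controls. arXiv:2605.01594.
\bibitem{L} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
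\bibitem{LM} Letrouit, C. and T. Manole (2026). Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.
\bibitem{Mas} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem{Mau} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.
\bibitem{O} OpenAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.
\bibitem{OSS} Ouyang, Y., D. Spector and C. Stockdale (2026). A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.
\bibitem{P} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.
\bibitem{RWY} Raskutti, G., M. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inf. Theory} 57.
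\bibitem{R} Ruan, Y. (2026). Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.
\bibitem{SK} Sawada, M. and K. Kawaguchi (2020). Estimating high-dimensional discrete choice model of differentiated products with random coefficients. arXiv:2004.08791.
\bibitem{VW} van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Supporting Lemmas}

We fix one market with positive shares $S_0,\dots,S_J$. Expectations are over $v$, and sums over alternatives include the outside good.

\begin{lemma}\label{lem.inv}
For every $a$ and $\tau\ge0$, the function (\ref{eq.Psi}) has a unique minimizer with $\delta_0=0$. Any mean utilities that generate $S$, under any tie-breaking rule, equal this minimizer. It is positively homogeneous of degree one in $(a,\tau)$, smooth in $(a,\tau)$ for $\tau>0$, and continuous as $\tau\downarrow0$.
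\end{lemma}

\begin{proof}
By Jensen's inequality, when $\delta_0=0$,
\[
 \|\delta\|_\infty\min_jS_j\le\max_j\delta_j-\sum_jS_j\delta_j\le\Psi_0(\delta)\le\Psi_\tau(\delta)\le\Psi_0(\delta)+\tau\log(J+1).
\]
Hence minimizers exist. The model shares are a subgradient of the first term of (\ref{eq.Psi}), so mean utilities that generate $S$ minimize $\Psi_\tau$. For $\tau>0$, the Hessian in $(\delta_1,\dots,\delta_J)$ is positive definite. This gives uniqueness and, by the implicit function theorem, smoothness.

Let $\delta$ and $\tilde\delta$ both minimize $\Psi_0$, with maximal utilities $\phi(v)$ and $\tilde\phi(v)$. The maximal utility at their midpoint is at most $(\phi+\tilde\phi)/2$ and has the same mean. By continuity, the two are equal everywhere. At each $v$, some alternative is therefore best under both vectors. Thus the continuous function $\tilde\phi-\phi$ takes finitely many values, and it is a constant $t$.

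The vectors $\delta$, $\tilde\delta-t$ and their coordinatewise maximum all have maximal utility $\phi$. Also, $\Psi_0$ is invariant under common shifts. Unless $\delta=\tilde\delta-t$, the coordinatewise maximum would have a smaller value of $\Psi_0$. The normalization now gives $t=0$. Homogeneity and continuity follow from uniqueness and the displayed bounds.
\end{proof}

For the next two lemmas, take $\tau=1$ and $\delta=\delta(S;a,1)$. Let $\pi_j(v)\propto e^{\delta_j+a_j'v}$ be the individual choice probabilities, so that $E\pi_j=S_j$. For vectors indexed by the alternatives, $\bar g=\sum_k\pi_kg_k$, $\Var_\pi$ and $\Cov_\pi$ denote moments under $\pi(v)$. Let $P_j$ be the law of $v$ among the consumers who choose $j$, with moments $E_j$, $\Var_j$ and $\Cov_j$. Thus $E_jF=E[\pi_jF]/S_j$. Define
\[
 (\cL g)_j=g_j-E_j\bar g,\qquad\langle g,h\rangle=\sum_jS_jg_jh_j,\qquad\|g\|_S^2=\langle g,g\rangle.
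\]
Since $\langle h,\cL g\rangle=E\Cov_\pi(g,h)$, the operator $\cL$ is self-adjoint and non-negative, and its kernel consists of the constants.

The negative log-density of $P_j$ has Hessian $I+\Sigma(v)$, where $\Sigma=\Cov_\pi(a,a)$. We use two standard consequences. The first is the inequality of Brascamp and Lieb (1976, Theorem 4.1),
\[
 \Var_jF\le E_j[\nabla F'(I+\Sigma)^{-1}\nabla F].
\]
The second is that $P_j(|F-E_jF|>t)\le2e^{-t^2/2}$ for 1-Lipschitz $F$ (Ledoux, 2001, Chapter 5).

A \emph{pair} $\sF=(F,U)$ consists of a locally Lipschitz function $F(v)\in\mathbb R$ and a measurable function $U(v)\in\mathbb R^{J+1}$, with $F$, $\nabla F$ and $U$ of polynomial growth. For a pair, let
\begin{align*}
 V&=\nabla F-\Cov_\pi(a,U),& T_j(g,\sF)&=E_j[(g_j-\bar g)F+\Cov_\pi(g,U)],\\
 \|\sF\|_j^2&=E_j[F^2+\Var_\pi U+|V|^2],&\|\sF\|_\infty&=\sup_v\max\{|F|,\|U\|_\infty\}.
\end{align*}

\begin{lemma}\label{lem.two}
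For each $g\in\mathbb R^{J+1}$, there is a non-negative vector $r(g)$ with $\|r(g)\|_S^2=2\|\cL g\|_S^2$ such that, for all $j$ and all pairs,
\begin{equation}\label{eq.a}
 |T_j(g,\sF)|\le r_j(g)\|\sF\|_j.
\end{equation}
If $g\ge0$ and $g_j=0$, then $(\cL g)_j\le0$ and
\begin{equation}\label{eq.b}
 |T_j(g,\sF)|\le3|(\cL g)_j|\,\|\sF\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $y=(I+\Sigma)^{-1}\nabla F$. By the Cauchy--Schwarz inequality,
\[
 y'\nabla F=\Cov_\pi(y'a,U)+y'V\le(y'\nabla F)^{1/2}(\Var_\pi U+|V|^2)^{1/2}.
\]
The Brascamp--Lieb inequality therefore shows that
\[
 \mathcal Q_j(\sF)=E_j[\Var_\pi U+|V|^2]-\Var_jF
\]
is a non-negative quadratic form on pairs. The pair $(\bar g,g)$ has $V=0$. Let $q_j=E_j\Var_\pi g-\Var_j\bar g$ be the value of $\mathcal Q_j$ at this pair. The Cauchy--Schwarz inequality for $\mathcal Q_j$ gives
\[
 |T_j(g,\sF)-(\cL g)_jE_jF|=|E_j\Cov_\pi(g,U)-\Cov_j(\bar g,F)|\le\sqrt{q_j\mathcal Q_j(\sF)}.
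\]
Hence (\ref{eq.a}) holds with $r_j(g)^2=(\cL g)_j^2+q_j$. Moreover,
\[
 \sum_jS_jE_j\Var_\pi g=E\Var_\pi g=\sum_jS_jE_j[(g_j-\bar g)^2]=\|\cL g\|_S^2+\sum_jS_j\Var_j\bar g.
\]
Thus $\sum_jS_jq_j=\|\cL g\|_S^2$, which gives the norm of $r(g)$.

If $g\ge0$ and $g_j=0$, then $(\cL g)_j=-E_j\bar g$ and $T_j(g,\sF)=E_j\sum_k\pi_kg_k(U_k-\bar U-F)$. This proves (\ref{eq.b}).
\end{proof}

The next lemma turns these estimates into a bound for a single product.

\begin{lemma}\label{lem.point}
Let $\sF_0,\dots,\sF_J$ be pairs. Suppose that, for every $j$ and every integer $d\ge0$, there is a pair $\sF_j^d$ with
\begin{equation}\label{eq.tame}
 \|\sF_j^d\|_\infty\le Hd,\qquad\|\sF_j-\sF_j^d\|_j\le He^{-d}.
\end{equation}
If $z\in\mathbb R^{J+1}$ satisfies $\langle z,\cL g\rangle=-\sum_jS_jT_j(g,\sF_j)$ for all $g$, then $|z_j-z_0|\le24H\Lambda_j$ for every $j\in[J]$.
\end{lemma}

\begin{proof}
Fix an alternative $i$. Let $N=N_i=\lceil\log_2(1/S_i)\rceil$ and $\nu^N=e_i/S_i$. For $k=N-1,\dots,0$, we construct $g^k\ge0$ such that $\nu^k=\nu^{k+1}-\cL g^k$ satisfies
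\begin{equation}\label{eq.obs}
 0\le\nu^k\le2^k,\qquad\langle\nu^k,1\rangle=1,\qquad\nu_j^k=2^k\ \text{ whenever }g_j^k>0.
\end{equation}
The first two properties also hold for $\nu^N$.

For $k\ge1$, let $g^k$ minimize
\[
 \tfrac12\langle g,\cL g\rangle+\langle2^k-\nu^{k+1},g\rangle\quad\text{over }g\ge0.
\]
The minimum exists because $\cL$ is positive definite on the complement of the constants and $\langle2^k-\nu^{k+1},1\rangle>0$. The first-order conditions say that $\nu^k\le2^k$, with equality where $g^k>0$. Where $g_j^k=0$, Lemma \ref{lem.two} gives $\nu_j^k\ge\nu_j^{k+1}\ge0$. Also $\langle\cL g^k,1\rangle=0$, so (\ref{eq.obs}) holds. For $k=0$, solve $\cL g^0=\nu^1-1$ and add a constant to make $g^0$ positive. Then $\nu^0=1$, and telescoping gives
\begin{equation}\label{eq.tel}
 z_i-\langle z,1\rangle=-\sum_{k=0}^{N-1}\sum_jS_jT_j(g^k,\sF_j).
\end{equation}

Let $l(j)$ be the largest $k$ with $g_j^k>0$, and let $d_{jk}=(k-l(j))_+$. By (\ref{eq.obs}), the alternatives with $l(j)=l$ have total share at most $2^{-l}$. Hence
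\[
 \sum_jS_je^{-2d_{jk}}\le2^{1-k}+\sum_{d\ge1}2^{d-k}e^{-2d}\le3\cdot2^{-k}.
\]
Also, $\|\cL g^k\|_S^2\le\|\nu^{k+1}\|_S^2+\|\nu^k\|_S^2\le3\cdot2^k$. By (\ref{eq.a}) and the Cauchy--Schwarz inequality, for each $k$,
\[
 \sum_jS_j\big|T_j(g^k,\sF_j-\sF_j^{d_{jk}})\big|\le H\sqrt{6\cdot2^k}\sqrt{3\cdot2^{-k}}\le5H.
\]

It remains to bound the terms with $\sF_j^{d_{jk}}$. They vanish for $k\le l(j)$, because $\sF_j^0=0$. For $k>l(j)$ we have $g_j^k=0$. By (\ref{eq.b}) and summation by parts,
\[
 \sum_k\big|T_j(g^k,\sF_j^{d_{jk}})\big|\le3H\sum_{k=l(j)+1}^{N-1}(k-l(j))(\nu_j^k-\nu_j^{k+1})\le3H\sum_{k=1}^{N-1}\nu_j^k.
\]
The sum of these bounds with weights $S_j$ is at most $3HN$. Thus (\ref{eq.tel}) is at most $8HN_i$ in absolute value. Apply this with $i=j$ and $i=0$. Since $S_jS_0\le1/4$, we have $N_j+N_0\le3\Lambda_j$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem.Lip}
For all $a,\tilde a$, all $\tau,\tilde\tau\ge0$ and all $j\in[J]$,
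\begin{equation}\label{eq.first}
 |\delta_j(S;a,\tau)-\delta_j(S;\tilde a,\tilde\tau)|\le C\Lambda_j\Big\{\max_k|a_k-\tilde a_k|+\log(J+1)\,|\tau-\tilde\tau|\Big\}.
\end{equation}
Furthermore, with $\Lambda=\max_j\Lambda_j$, every direction $\dot a$ with $\dot a_0=0$ satisfies
\begin{equation}\label{eq.second}
 \Big|\frac{d^2}{dt^2}\delta_j(S;a+t\dot a,1)\Big|\le C\Lambda^3\max_k|\dot a_k|^2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem.inv}, the first derivatives are homogeneous of degree zero on $\tau>0$. For (\ref{eq.first}), it therefore suffices to bound them at $\tau=1$, integrate along a segment, and pass to the boundary by continuity. We take $\max_k|\dot a_k|\le1$, and write $\dot\delta$ and $\ddot\delta$ for the derivatives along the path under consideration. Each step differentiates the identity $E\bar g=\sum_jS_jg_j$, whose right side is constant. In each step $\sF_j^0=0$.

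\emph{Step 1: the derivative in $a$.} With $u_k=\dot\delta_k+\dot a_k'v$, differentiation gives
\[
 0=E\Cov_\pi(g,u)=\sum_jS_jE_j[(g_j-\bar g)u_j].
\]
Let $v^j=E_jv$, $z_j=\dot\delta_j+\dot a_j'v^j$ and $F_j=\dot a_j'(v-v^j)$. The display is the equation of Lemma \ref{lem.point} with $\sF_j=(F_j,0)$. Obtain $\sF_j^d$ by truncating $F_j$ at $\pm2d$. The concentration bound for $P_j$ gives
\[
 \|\sF_j-\sF_j^d\|_j^2\le E_j(|F_j|-2d)_+^2+P_j(|F_j|>2d)\le6e^{-2d^2}.
\]
Thus (\ref{eq.tame}) holds with $H=3$. Since $z_0=0$, we obtain $|z_j|\le72\Lambda_j$. By Jensen's inequality,
\[
 e^{|v^j|^2}\le E_je^{v'v^j}\le e^{|v^j|^2/2}/S_j,
\]
so $|v^j|^2\le2\Lambda_j$. Hence $|\dot\delta_j|\le C\Lambda_j$.

For the remaining steps, note that a pair $\sF$ common to all $j$ satisfies
\begin{equation}\label{eq.common}
 \sum_jS_jT_j(g,\sF)=E\Cov_\pi(g,U),
\end{equation}
because $\sum_j\pi_j(g_j-\bar g)=0$.

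\emph{Step 2: the derivative in $\tau$.} At $\tau=1$, the derivative of $(\delta_k+a_k'v)/\tau$ is $\dot\delta_k-\log\pi_k$ plus a term common to all $k$. Therefore
\[
 \langle\dot\delta,\cL g\rangle=-E\Cov_\pi(g,-\log\pi).
\]
Given a function $\phi$ on $(0,1]$, form the pair $F=\sum_k\int_0^{\pi_k}\phi(x)\,dx$ and $U_k=\phi(\pi_k)$. It has $V=0$, because $\nabla\pi_k=\pi_k(a_k-\bar a)$. Let $\sF$ correspond to $\phi(x)=\log(1/x)$. For $d\ge1$, let $\sF^d$ correspond to $\min\{\phi,R\}$, with $R=2d+\log(J+1)$. Then $\|\sF^d\|_\infty\le R$.

The difference corresponds to $\phi_R=(\phi-R)_+$, which satisfies $x\phi_R(x)^2\le e^{-R}$ and $\int_0^1\phi_R=e^{-R}$. Since $(J+1)e^{-R}=e^{-2d}$, we get $\|\sF-\sF^d\|_j^2\le2e^{-2d}$. The case $d=1$ and the triangle inequality also give $\|\sF\|_j\le C\log(J+1)$. Thus (\ref{eq.tame}) holds with $H=C\log(J+1)$. By (\ref{eq.common}) and Lemma \ref{lem.point}, $|\dot\delta_j|\le C\Lambda_j\log(J+1)$. This completes the proof of (\ref{eq.first}).

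\emph{Step 3: the second derivative in $a$.} With $u$ as in Step 1, differentiating twice gives
\[
 \langle\ddot\delta,\cL g\rangle=-E\Cov_\pi\big(g,(u-\bar u)^2\big).
\]
Take $F=\Var_\pi u$ and $U_k=(u_k-\bar u)^2$, for which $V=2\Cov_\pi(\dot a,u)$. Let $Y=\max_k|\dot a_k'v|$. By Step 1, $|F|$, $|U_k|$ and $|V|$ are at most $C(\Lambda+Y)^2$. Both $J$ and every $1/S_j$ are at most $e^\Lambda$, so a union bound gives
\[
 P_j(Y>y)\le2e^{2\Lambda-y^2/2}.
\]
In particular, $E_j(\Lambda+Y)^8\le C\Lambda^8$ and $\|\sF\|_j\le C\Lambda^2$.

For $d\ge1$, let $R=(4\Lambda+8d)^{1/2}$, $\chi=\min\{1,(R+1-Y)_+\}$ and $\sF^d=(\chi F,\chi U)$. Then $\|\sF^d\|_\infty\le C\Lambda^2d$. For the pair $\sF-\sF^d$, the role of $V$ is played by $(1-\chi)V-F\nabla\chi$, and $\chi$ is 1-Lipschitz. Since $P_j(Y>R)\le2e^{-4d}$, the Cauchy--Schwarz inequality gives
\[
 \|\sF-\sF^d\|_j^2\le CE_j\big[(\Lambda+Y)^41\{Y>R\}\big]\le C\Lambda^4e^{-2d}.
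\]
Thus (\ref{eq.tame}) holds with $H=C\Lambda^2$. Identity (\ref{eq.common}) and Lemma \ref{lem.point} now yield (\ref{eq.second}).
\end{proof}

\begin{remark}
Some dependence on the shares is unavoidable in (\ref{eq.first}). For $J=1$ and $\tau=0$, we have $\delta_1=|a_1|\Phi^{-1}(S_1)$, where $\Phi$ is the standard normal distribution function.
\end{remark}

\end{document}
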